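# Tight Bounds on Weakest Assumptions for Simulation Conformance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case size of weakest assumptions for simulation between finite labeled transition systems (LTSs), and how hard they are to compute. Chaki, Clarke, Sinha and Thati represent such an assumption by a deterministic tree automaton (DTA), which can be exponentially large. We construct a DTA that admits the same environments and whose number of states is linear in the product of the sizes of the component and the specification. For systems of bounded out-degree this is optimal, and an LTS can need exponentially many states in that product. When weakest assumptions are nested $k$ times, seven-state specifications over $k+5$ actions force a tower of exponentials of height $k$ for LTSs and $k-1$ for DTAs. For each fixed $k$ both heights are tight, and checking the nested assumption against a specification is $k$-EXPTIME-complete. Even without nesting, no deterministic algorithm computes the weakest LTS assumption in time polynomial in the input and the smallest output. This bound is unconditional. In contrast, the DTA of Chaki et al. can be computed within such a bound, including the cost of the teacher.

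## 1 Introduction

A component of a concurrent system is usually correct only in some environments. Assume-guarantee reasoning [12] records those environments in an assumption, so that the component and its environment can be checked separately. For a component $M$, an environment $E$, a specification $S$ and the simulation preorder $\preceq$, the basic rule is

$$\frac{M\parallel A\preceq S\qquad\qquad E\preceq A}{M\parallel E\preceq S}.$$

Among the LTSs $A$ satisfying the first premise there is a weakest one, which we write $M\Rightarrow S$. It simulates exactly the environments in which $M$ is correct, and so serves as an interface for $M$.

Chaki, Clarke, Sinha and Thati [3] automated this rule with tree automata. Let $\mathcal T(M)$ be the set of finite trees that $M$ simulates. Their algorithm $L^T$ learns the minimal DTA for

$$\mathcal T_{max}=\overline{\mathcal T(M)}\cup\mathcal T(S).$$

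It takes time polynomial in the sizes of that DTA and of the counterexamples, when each query to the teacher has unit cost.

The language $\mathcal T_{max}$ admits the right environments: $\mathcal T(E)\subseteq\mathcal T_{max}$ if and only if $E\preceq(M\Rightarrow S)$. In general, however, it is not the tree language of any LTS. If $M$ can only perform $a$ and $S$ can do nothing, then $\mathcal T_{max}$ contains the tree $a+b$ but not the tree $a$. One may therefore try to improve on [3] by finding a smaller automaton that admits the same environments, by producing the LTS itself for reuse as an interface, or by bounding the cost of the teacher. We show how far each improvement can go.

Below, $|M|$ counts states and $\|M\|$ counts states and transitions. We put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

*Size (Section 3).* The DTA for $\mathcal T_{max}$ can be exponentially large, but a DTA with $4\|M\|\|S\|$ states always suffices to admit the same environments. For systems of bounded out-degree this is optimal up to a constant factor. The worst case for an LTS is $2^{\Theta(|M||S|)}$ states.

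*Nesting (Section 4).* Suppose that a component $X$ is known only through a contract $M\parallel X\preceq S_1$. The weakest assumption under which every such $X$ meets $S_2$ is $(M\Rightarrow S_1)\Rightarrow S_2$. A design with $k$ layers repeats this step $k$ times. Under trace containment, the whole sequence costs one exponential. We show that under simulation each step costs another exponential, even for seven-state specifications (over $k+5$ actions), and that DTAs save exactly one level of the resulting tower.

*Computation (Section 5).* Checking a $k$-fold nested assumption against a specification is $k$-EXPTIME-complete, even for suitable fixed specifications. For a single step, one fixed three-state specification rules out computing $M\Rightarrow S$ deterministically in time polynomial in the input and the smallest output. It also rules out approximating the smallest DTA within a factor $\|M\|^\varepsilon$ in deterministic polynomial time, for some $\varepsilon>0$.

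*The teacher (Section 6).* The first check made by the teacher of [3] is EXPTIME-complete for arbitrary DTAs. We show that it takes polynomial time for all the DTAs that $L^T$ proposes. Hence the minimal DTA for $\mathcal T_{max}$ can be computed in time polynomial in the input and the output. The two kinds of candidate thus behave in opposite ways:

| Candidate | Contained in the target? | Equivalent to the target? |
|---|---|---|
| LTS, with target $M\Rightarrow S$ | in P | EXPTIME-complete |
| DTA, with target $\mathcal T_{max}$ | EXPTIME-complete | in P |

**Related Work.** Cobleigh et al. [5] introduced the learning of assumptions for trace containment. Komuravelli et al. [10] learn assumptions for probabilistic simulation in the form of transition systems.

The LTS $M\Rightarrow S$ is an instance of the quotient operation, studied by Larsen and Xinxin [11] and, for nondeterministic specifications, by Beneš et al. [1]. The latter construction uses sets of pairs of states, and Lemma 1 is its specialization to LTSs. We know of no earlier matching lower bound in both parameters for simulation, and of no earlier lower bounds for its iteration.

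The closest non-elementary result is that of Bozzelli et al. [2] for the modal $\mu$-calculus with quantifiers over refinements. That logic has arbitrary negation, modalities and fixed points. Our bounds use only the operation $\Rightarrow$ on explicit LTSs, and give the exact height at each depth. Haase and Piórkowski [7] prove a related doubly exponential bound for universal projection of word automata.

Several of our tools are standard. Lemma 3 is a form of the distinguishing-formula argument of Hennessy and Milner [9]. Theorem 3 ends with a fooling-set argument. Lemma 5 uses Stockmeyer's nested counters [14], and its first level is essentially Seidl's hardness theorem for tree automata [13]. We include its proof because we need an exact count of quantifiers.

## 2 Preliminaries

**Definition 1 (LTS, Simulation).** *An LTS has a finite set of states, a nonempty set of initial states, and transitions $p\xrightarrow{a}p'$ labeled from a finite alphabet $\Sigma$. A relation $R$ is a simulation if, whenever $pRs$ and $p\xrightarrow{a}p'$, there is a transition $s\xrightarrow{a}s'$ with $p'Rs'$. We write $p\preceq s$ if some simulation relates $p$ to $s$. We write $M\preceq S$ if each initial state of $M$ is simulated by an initial state of $S$, and $M\simeq S$ if also $S\preceq M$.*

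As in [3], the systems in an instance share one alphabet, and $M\parallel E$ is the product that synchronizes on all actions. It is monotone with respect to $\preceq$. Simulation is decidable in polynomial time.

**Definition 2 (Tree).** *Trees are the terms $t::=\lambda\mid a\bullet t\mid t+t$, with $a\in\Sigma$. A tree is read as an LTS: $\lambda$ has no transitions, $a\bullet t$ has an $a$-transition to $t$, and a sum has the transitions of both summands. We put $\mathcal T(M)=\{t\mid t\preceq M\}$.*

We omit $\bullet$ and trailing occurrences of $\lambda$, so $ab+c$ means $a\bullet b\bullet\lambda+c\bullet\lambda$. A state simulates a sum exactly when it simulates both summands. Also, $\mathcal T(M\parallel E)=\mathcal T(M)\cap\mathcal T(E)$.

**Definition 3 (Tree Automaton).** *A tree automaton (TA) $A$ reads a tree bottom-up. It starts in an initial state at each $\lambda$, uses a relation $\delta$ at $a\bullet t$, and uses a relation $\otimes$ at $t+t'$. Its language $\mathcal L(A)$ consists of the trees that can reach an accepting state. In a DTA $D$ there is one initial state and $\delta,\otimes$ are total functions. We write $D(t)$ for the state reached by $t$.*

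**Definition 4 (Weakest Assumption, Representation).** *We write $M\Rightarrow S$ for an LTS such that, for every LTS $E$,*
$$E\preceq(M\Rightarrow S)\iff M\parallel E\preceq S.$$
*A DTA $D$ represents an LTS $W$ if, for every LTS $E$,*
$$\mathcal T(E)\subseteq\mathcal L(D)\iff E\preceq W.$$
*Let $\mathrm{lts}(W)$ be the least number of states of an LTS simulation equivalent to $W$. Let $\mathrm{dta}(W)$ be the least number of states of a DTA representing $W$.*

The weakest assumption is unique up to $\simeq$. Every DTA for $\mathcal T_{max}$ represents it [3, Section 4].

**Lemma 1.** *The LTS $M\Rightarrow S$ exists, and can be constructed with $2^{|M||S|}$ states in time polynomial in this number and $|\Sigma|$.*

*Proof.* Let the states of $W$ be the relations $R$ between states of $M$ and states of $S$. Make $R$ initial if it relates each initial state of $M$ to an initial state of $S$. Put $R\xrightarrow aR'$ if, for all $(p,s)\in R$ and $p\xrightarrow ap'$, there is $s\xrightarrow as'$ with $(p',s')\in R'$.

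Relating $(p,R)$ to $s$ whenever $(p,s)\in R$ shows that $M\parallel W\preceq S$. So $E\preceq W$ implies $M\parallel E\preceq S$. Conversely, the map $e\mapsto\{(p,s)\mid(p,e)\preceq s\}$ is a simulation from $E$ to $W$. If $M\parallel E\preceq S$, it sends initial states to initial states. ∎

**Lemma 2.** *From a DTA $D$ representing $W$ one can construct an LTS $V\simeq W$ with at most $2^{|D|}$ states, in time polynomial in $2^{|D|}$ and $|\Sigma|$. Hence $\mathrm{lts}(W)\le2^{\mathrm{dta}(W)}$.*

*Proof.* The states of $V$ are the sets $Q$ of states of $D$ that contain $D(\lambda)$ and are closed under $\otimes$. Put $Q\xrightarrow aQ'$ if $\delta(Q',a)\subseteq Q$. Make $Q$ initial if all its members are accepting.

The map $w\mapsto\{D(t)\mid t\preceq w\}$ is a simulation from $W$ to $V$. It preserves initial states because $\mathcal T(W)\subseteq\mathcal L(D)$. Conversely, induction on $t$ shows that $t\preceq Q$ implies $D(t)\in Q$. Thus $\mathcal T(V)\subseteq\mathcal L(D)$, which gives $V\preceq W$. ∎

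**Definition 5 (Refutation).** *Order the states of $S$. The sets $\mathit{Ref}(s)$ are the least sets of trees closed under the following rule: if $s_1,\dots,s_j$ are all the $a$-successors of $s$ and $t_i\in\mathit{Ref}(s_i)$ for each $i$, then $a(t_1+\dots+t_j)\in\mathit{Ref}(s)$. The empty sum is $\lambda$. The set $\mathit{Ref}(S)$ consists of the sums with one summand from $\mathit{Ref}(s)$ for each initial state $s$.*

Throughout, $\top$ denotes a state whose transitions are loops on all actions. Note that $\mathit{Ref}(\top)=\emptyset$.

**Lemma 3.** *For every LTS $X$, we have $X\preceq S$ if and only if $\mathcal T(X)\cap\mathit{Ref}(S)=\emptyset$. Consequently,*
$$E\preceq(M\Rightarrow S)\iff\mathit{Ref}(S)\cap\mathcal T(M)\cap\mathcal T(E)=\emptyset.\tag{1}$$

*Proof.* It suffices to show that $p\preceq s$ exactly when $p$ simulates no member of $\mathit{Ref}(s)$. By induction on refutations, $s$ simulates no member of $\mathit{Ref}(s)$, which gives one direction. For the other, the pairs $(p,s)$ with the stated property form a simulation. Indeed, suppose that $p\xrightarrow ap'$ and that $p'$ simulates some $t_i\in\mathit{Ref}(s_i)$ for every $a$-successor $s_i$ of $s$. Then $p$ simulates $a\sum_it_i\in\mathit{Ref}(s)$. ∎

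## 3 The Size of a Weakest Assumption

The language $\mathcal T_{max}$ is closed under simulation equivalence of trees. This property alone can force a large automaton.

**Proposition 1.** *For each $n\ge1$ there are a one-state $M$ and a deterministic $S$ with $n+2$ states, over three actions, with the following property. Every DTA that represents $M\Rightarrow S$ and whose language is closed under $\simeq$ has at least $2^n$ states.*

*Proof.* Let $M$ loop on $a,b,c$, so that $(M\Rightarrow S)\simeq S$. Let $S$ permit every word over $\{a,b\}$, and permit $c$ after such a word unless its $n$-th letter is $a$. This takes $n$ counting states, one state without $c$, and $\top$.

Let $D$ be a DTA as in the statement, and let $w\in\{a,b\}^*$ have length at least $n$. If its $n$-th letter is $b$, then $wc\in\mathcal T(S)\subseteq\mathcal L(D)$. Otherwise $wc\not\preceq S$, so $D$ rejects some $t\preceq wc$. All trees without $c$ lie in $\mathcal T(S)$, so $t$ contains $c$. Hence $t\simeq wc$, and $D$ rejects $wc$.

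If $v,v'\in\{a,b\}^n$ differ at position $i$, then $D$ accepts exactly one of $a^{n-i}vc$ and $a^{n-i}v'c$. Therefore $D(vc)\ne D(v'c)$. ∎

**A Small Automaton:** By (1), it is enough to reject one equivalent copy of each tree in $\mathit{Ref}(S)\cap\mathcal T(M)$. We choose copies that record their own derivations in sums of empty trees.

For each transition $p\xrightarrow ap'$ of $M$ and each state $s$ of $S$, introduce a *rule* with head $(p,s)$, action $a$ and body $(p',s_1),\dots,(p',s_j)$, where the $s_i$ are the $a$-successors of $s$. For each initial state $p$ of $M$, introduce a *root rule* with body $(p,s_1),\dots,(p,s_j)$, where the $s_i$ are the initial states of $S$. Number all rules $\pi=1,\dots,P$, and let $j_\pi$ be the length of the body of $\pi$. Define *tags* by $\theta_1=\lambda$ and $\theta_{\pi+1}=\theta_\pi+\lambda$.

The states of the DTA $D$ are the pairs $(p,s)$, the items $[\pi,h]$ with $0\le h\le j_\pi$, and a sink. The initial state is $[1,0]$. The transitions are as follows.

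1. $[\pi,0]\otimes[1,0]=[\pi+1,0]$ for $\pi<P$.
2. $[\pi,h-1]\otimes(p,s)=[\pi,h]$ if $(p,s)$ is the $h$-th pair in the body of $\pi$.
3. $\delta([\pi,j_\pi],a)=(p,s)$ if $\pi$ has action $a$ and head $(p,s)$.

All other transitions lead to the sink. Every state is accepting except the items $[\pi,j_\pi]$ of root rules.

**Theorem 1.** *For all $M$ and $S$, a DTA representing $M\Rightarrow S$ with at most $4\|M\|\|S\|$ states can be constructed in polynomial time.*

*Proof.* Only $\theta_\pi$ reaches $[\pi,0]$. The trees reaching $[\pi,h]$ are the left-nested sums $\theta_\pi+t_1+\dots+t_h$ in which $t_i$ reaches the $i$-th pair of the body. By induction, erasing the tags from the trees that reach $(p,s)$ yields exactly the members of $\mathit{Ref}(s)$ simulated by $p$. Hence erasing the tags from the rejected trees yields exactly $\mathit{Ref}(S)\cap\mathcal T(M)$. Tags contribute no transitions, so erasing them preserves $\simeq$. By (1), $D$ represents $M\Rightarrow S$.

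Each transition of $M$ contributes at most $\|S\|$ items. The root rules, the pairs and the sink contribute at most $|M|(|S|+1)+|M||S|+1\le4|M||S|$ states. ∎

**A Matching Lower Bound:** We make the specification commit to one of two actions long before the environment performs it. Let $p,q\ge2$ be coprime, let $n=pq$, and let $\Sigma=\{a,b,c,l,r\}$.

The component $M$ has an initial state $m_*$ and states $m_i$ for $i\in\mathbb Z_p$, with
$$m_*\xrightarrow am_*,\qquad m_*\xrightarrow am_{-1},\qquad m_i\xrightarrow am_{i-1}.$$
The state $m_*$ loops on $b$. Each $m_i$ loops on $c$, and $m_0$ also loops on $l$ and $r$.

The specification $S$ has an initial state $s_*$ and states $s_{z,j}$ for $z\in\{l,r\}$ and $j\in\mathbb Z_q$, with
$$s_*\xrightarrow as_*,\qquad s_*\xrightarrow as_{z,-1},\qquad s_{z,j}\xrightarrow as_{z,j-1}.$$
The state $s_*$ loops on $b$. Each $s_{z,j}$ loops on $c$ and $z$. If $j\neq0$, it also loops on the other member of $\{l,r\}$.

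**Theorem 2.** *These systems have $p+1$ and $2q+1$ states and out-degree at most four. They satisfy $\mathrm{lts}(M\Rightarrow S)\ge2^{pq}$ and $\mathrm{dta}(M\Rightarrow S)\ge pq$.*

*Proof.* Let the states of $E$ be the functions $w:\mathbb Z_n\to\{l,r\}$, all initial. The state $w$ loops on $b$, $c$ and $w(0)$. It has an $a$-transition to its shift $w^+$, where $w^+(h)=w(h+1)$.

We first check that $M\parallel E\preceq S$. Relate $(m_*,w)$ to $s_*$. For each $h\in\mathbb Z_n$, relate $(m_h,w)$ to $s_{w(h),h}$, reducing the indices modulo $p$ and $q$. The moves on $a$, $b$ and $c$ are matched, using $w^+(h-1)=w(h)$. The only other move of $(m_h,w)$ is a loop on $w(0)$, which requires $p\mid h$. If $q\nmid h$, then $s_{w(h),h}$ permits both $l$ and $r$. If $q\mid h$, then $h=0$ and it permits $w(0)$.

Now let $A$ be any LTS with $E\preceq A$ and $M\parallel A\preceq S$. For each $w$, choose a path $\alpha_0\xrightarrow a\cdots\xrightarrow a\alpha_n$ from an initial state of $A$, in which $\alpha_i$ simulates the $i$-th shift of $w$. In particular, $\alpha_n$ simulates $w$. We claim that it simulates no other state $w'$ of $E$. Suppose that it does, and take $0\le h<n$ with $w(h)\ne w'(h)$.

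Every $(m_*,\alpha_i)$ can perform $b$, and $s_*$ is the only state of $S$ that can. By induction on $i$, we get $(m_*,\alpha_i)\preceq s_*$. So $(m_{-1},\alpha_{h+1})$ is simulated by an $a$-successor of $s_*$. Since it can perform $c$, that successor is some $s_{z,-1}$.

The state $\alpha_{h+1}$ reaches $\alpha_n$ by $a^{n-h-1}$, and $\alpha_n$ can perform both $a^hl$ and $a^hr$. Since $a^{n-1}$ takes $m_{-1}$ to $m_0$, the pair $(m_{-1},\alpha_{h+1})$ can perform both $a^{n-1}l$ and $a^{n-1}r$. But $a^{n-1}$ takes $s_{z,-1}$ only to $s_{z,0}$, which permits just one of $l$ and $r$. This contradiction proves the claim.

Hence $|A|\ge2^n$. The bound for DTAs follows from Lemma 2. ∎

Taking $p$ a power of 2 and $q$ a power of 3 covers all pairs of sizes up to constant factors. Thus Theorem 1 is tight for bounded out-degree, and Lemma 1 is tight up to a constant factor in the exponent.

## 4 Nested Weakest Assumptions

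**Definition 6 (Nested Assumption).** *Given $M$ and $S_1,\dots,S_k$, let $W_0=M$ and $W_i=(W_{i-1}\Rightarrow S_i)$.*

Thus $E\preceq W_i$ means that $X\parallel E\preceq S_i$ for every $X\preceq W_{i-1}$. That is, $E$ works with every admissible implementation of the preceding layer.

Nesting is cheap under trace containment. There, a word is a trace of $W_i$ if each of its prefixes that is a trace of $W_{i-1}$ is also a trace of $S_i$. It suffices to track the subset constructions of the inputs and one bit for each layer, which takes $2^{|M|+\sum_i|S_i|+k}$ states. Under simulation, we show that $W_k$ can be made to compare sets nested to depth $k$.

**The Construction:** Let $\Sigma=\{a,e,f,l,r,d_1,\dots,d_k\}$. The component $M$ has states $0,\dots,N-1$, all initial. It has transitions $j\xrightarrow aj-1$ for $j\ge1$, and $0\xrightarrow e0$. Every state loops on all actions other than $a$ and $e$.

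The specification $S_i$ has states $B_l,B_r,P,C,C_l,C_r,\top$, of which $B_l$ and $B_r$ are initial. Its transitions are:

- $B_l\xrightarrow lP$ and $B_r\xrightarrow rP$;
- $P\xrightarrow{d_i}C$, and loops at $P$ on all other actions;
- $C\xrightarrow fC_l$, $C\xrightarrow fC_r$, and loops at $C$ on $a,d_1,\dots,d_k$;
- $C_l\xrightarrow lC$ and $C_r\xrightarrow rC$.

The state $C$ has no $e$-transition. Every other pair of a state and an action not listed above leads to $\top$.

By Definition 5, the set $\mathcal C=\mathit{Ref}(C)$ is generated by the grammar
$$c::=e\mid ac\mid d_jc\mid f(lc+rc),$$
and
$$\mathit{Ref}(S_i)=\{\,l\,u\,d_i\,c+r\,v\,d_i\,c'\mid u,v\in(\Sigma\setminus\{d_i\})^*,\ c,c'\in\mathcal C\,\}.\tag{2}$$
Different productions begin with different actions. Induction on $c$ therefore gives
$$c,c'\in\mathcal C\ \text{ and }\ c\preceq c'\quad\Longrightarrow\quad c=c'.\tag{3}$$

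**Definition 7 (Code).** *The codes of level $0$ are the trees $a^je$ with $0\le j<N$. For $i\ge1$, the codes of level $i$ are generated by $x::=d_ix'\mid f(lx+rx)$, where $x'$ ranges over codes of level $i-1$. The codes $x'$ used in $x$ are its members. Define relations $R_i$ on codes of level $i$ as follows: $R_0$ is equality, and $R_i(x,y)$ holds if no member $x'$ of $x$ and member $y'$ of $y$ satisfy $R_{i-1}(x',y')$.*

All codes belong to $\mathcal C$. Every nonempty finite set of codes of level $i-1$ is the set of members of some code of level $i$.

**Lemma 4.** *Let $0\le i\le k$, let $x,y$ be codes of level $i$, and let $u,v$ be words over $\{f,l,r,d_{i+1},\dots,d_k\}$. Then $lux+rvy\preceq W_i$ if and only if $R_i(x,y)$.*

*Proof.* We use induction on $i$. The tree $lua^je$ is simulated by state $j$ of $M$ and by no other state, and likewise for $rva^je$. This settles $i=0$.

Let $i\ge1$ and $t=lux+rvy$. On each branch of $t$, the first $d_i$ leads to a member of $x$ or of $y$. By (2) and (3), the members of $\mathit{Ref}(S_i)$ simulated by $t$ are exactly the trees
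$$l\,uu'd_i\,x'+r\,vv'd_i\,y',$$
where $u'd_i$ is a path in $x$ to a member $x'$, and $v'd_i$ is a path in $y$ to a member $y'$. By the induction hypothesis, such a tree lies in $\mathcal T(W_{i-1})$ exactly when $R_{i-1}(x',y')$. Now apply (1) with $E=t$. ∎

**Theorem 3.** *For all $k,n\ge1$, there are a component with $2n+2$ states and $k$ seven-state specifications, over $k+5$ actions, such that*
$$\mathrm{lts}(W_k)\ge\exp_k(n)\qquad\text{and}\qquad\mathrm{dta}(W_k)\ge\exp_{k-1}(n).$$
*The specifications do not depend on $n$. Conversely, for any fixed $S_1,\dots,S_k$ and all $M$,*
$$\mathrm{lts}(W_k)\le\exp_k(O(|M|))\qquad\text{and}\qquad\mathrm{dta}(W_k)\le\exp_{k-1}(O(\|M\|)).$$

*Proof.* Take $N=2n+2$. Call a family of pairs $(x_j,y_j)$ of codes of level $i$ *diagonal* if $R_i(x_j,y_{j'})$ holds exactly when $j=j'$. At level $0$ there is a diagonal family of size $2n+2$.

Suppose that level $i-1$ has a diagonal family of size $2m+2$, with $m\ge1$. For each set $J$ of $m+1$ indices, let $x_J$ be a code whose members are the $x_j$ with $j\in J$. Let $y_J$ be a code whose members are the $y_j$ with $j\notin J$. Then
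$$R_i(x_J,y_{J'})\iff J\subseteq J'\iff J=J'.$$
So level $i$ has a diagonal family of size $\binom{2m+2}{m+1}\ge2\cdot2^m+2$. By induction, level $k$ has one of size $2\exp_k(n)+2$.

Let $A\simeq W_k$. By Lemma 4, each tree $lx_j+ry_j$ from this family is simulated by an initial state of $A$. If one such state served two indices $j\ne j'$, it would also simulate $lx_j+ry_{j'}$, contrary to Lemma 4. This proves the first lower bound, and Lemma 2 gives the second.

For the upper bounds, let $s=\max_i|S_i|$ and $z_i=2s\cdot\mathrm{lts}(W_i)$. Lemma 1 gives $z_i\le2s\cdot2^{z_{i-1}/2}\le2^{z_{i-1}}$, since $2s\le2^s\le2^{z_{i-1}/2}$. Hence $\mathrm{lts}(W_i)\le\exp_i(2s|M|)$. Finally, apply Theorem 1 to $S_k$ and a smallest LTS equivalent to $W_{k-1}$, or to $S_1$ and $M$ itself when $k=1$. ∎

For fixed $k$, the components in the construction have $\|M\|=O(n)$, so both heights are exact. Already with $n=1$, a component with four states yields a weakest assumption whose size is non-elementary in $k$.

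## 5 The Hardness of Computing Assumptions

Equation (1) lets one weakest assumption perform a projection followed by a complementation. We use this to encode quantifier alternation.

For a finite set $J$ of *tracks*, a *$J$-tree* is a finite ordered tree in which every node has zero or two children and carries one bit for each track. Let $J$ be the disjoint union of $J_1,\dots,J_{k+1}$, and write $J_{>i}$ and $J_{\ge i}$ for the corresponding partial unions. Given a nondeterministic automaton $\mathcal A$ on $J$-trees, let $L_0$ be its language. For $1\le i\le k$, let $L_i$ consist of the $J_{>i}$-trees that cannot be extended, by filling in the tracks of $J_i$, to a member of $L_{i-1}$.

**Lemma 5.** *For each $k\ge1$ there are fixed sets $J_1,\dots,J_{k+1}$ for which deciding, given $\mathcal A$, whether $L_k=\emptyset$ is $k$-EXPTIME-hard.*

*Proof.* Alternating space $\exp_{k-1}(\mathrm{poly})$ equals $k$-EXPTIME [4]. Fix an alternating machine for a $k$-EXPTIME-complete language that, on input $w$, uses $\exp_{k-1}(n)$ cells, where $n>|w|$ is polynomial in $|w|$. We may assume that each nonhalting configuration has two moves.

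A *test* is a property of trees over a fixed set of tracks for which a deterministic automaton can be built from $w$ in polynomial time. Tests are closed under Boolean operations. They include every fixed property definable in monadic second-order logic (MSO) [6]. Let $\Pi_0$ be the class of tests. Let $\Pi_i$ consist of the properties $\neg\exists\bar X\,\varphi$, where $\varphi\in\Pi_{i-1}$ and $\bar X$ is a fixed tuple of tracks. By the prenex rules, for $i\ge1$ the class $\Pi_i$ contains $\Pi_{i-1}$ and its negations. It is closed under conjunction, disjunction, and universal quantification over nodes (represented as singleton tracks). Since $k$-EXPTIME is closed under complement, it suffices to express in $\Pi_k$ that a tree encodes an accepting computation on $w$.

A *0-counter* of value $v<n$ is the word $[_0\circ^v\,]_0$. For $i\ge1$, an *$i$-counter* is a word $[_i\,c_0b_0\cdots c_{h-1}b_{h-1}\,]_i$, where $h=\exp_{i-1}(n)$, each $c_j$ is the $(i-1)$-counter of value $j$, and each $b_j$ is a bit. Its value is $\sum_jb_j2^j$. A configuration is a list of cell contents, each preceded by its address as a $(k-1)$-counter. The scanned cell also records the control state. We write this word along a path of left children, with dummy leaves on the right. The path ends in a node whose two subtrees encode the successor configurations, an absent successor being a dummy leaf.

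We define properties $\mathit{Eq}_i(x,y)$ and $\mathit{Succ}_i(x,y)$ in $\Pi_i$. When $i$-counters start at the nodes $x$ and $y$, they say that the values are equal or consecutive, respectively. For $i=0$ these are tests, since an automaton can count up to $n$ below each of two marked nodes. For $i\ge1$, both have the form
$$\text{for all }(i-1)\text{-counters }x'\text{ in }x\text{ and }y'\text{ in }y:\qquad\neg\mathit{Eq}_{i-1}(x',y')\ \vee\ \psi,$$
where $\psi$ is a fixed MSO property. For $\mathit{Eq}_i$, it says that the bits following $x'$ and $y'$ agree. For $\mathit{Succ}_i$, it says that $x$ has a zero bit, and that these two bits differ exactly when all earlier bits of $x$ are ones. Having the least or the greatest value is a test.

Now take the conjunction of the following conditions.

1. The tree has the above format, except possibly for the lengths of the runs of $\circ$ and the number and values of the counters in each nonempty list. Each configuration has one scanned cell. Existential configurations have one successor, universal ones have two, and halting ones are accepting. This is a fixed MSO property.
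2. All runs of $\circ$ are shorter than $n$, and the first configuration holds the initial state and $w$, followed by blanks. This is a test.
3. For each $i<k$, every list of $i$-counters begins with the least value and ends with the greatest, and its adjacent counters satisfy $\mathit{Succ}_i$.
4. For each cell $x$ of a configuration and each cell $y$ of a successor, either their addresses fail $\mathit{Eq}_{k-1}$, or $y$ has the content determined by the move and by $x$ and its neighbors.

All four conditions lie in $\Pi_k$. By induction on $i$, the first three force all counters and addresses to be correct. The fourth then enforces the moves of the machine. The number of tracks does not depend on $w$. ∎

**The Reduction:** Use the actions $l,r,e$ and $x_{j,b}$, for $j\in J$ and $b\in\{0,1\}$. For a $J'$-tree $\tau$ with $J'\subseteq J$, let $\hat\tau$ be the sum, in a fixed order, of:

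- $x_{j,b}$ for each $j\in J'$, where $b$ is the bit on track $j$ at the root;
- both $x_{j,0}$ and $x_{j,1}$ for each $j\notin J'$;
- $e$ if $\tau$ is a leaf, and $l\hat\tau_l+r\hat\tau_r$ if it has subtrees $\tau_l,\tau_r$.

For a $J_{\ge i}$-tree $\tau'$ and a $J_{>i}$-tree $\tau$, induction on $\tau'$ gives
$$\hat\tau'\preceq\hat\tau\iff\tau'\text{ has the shape of }\tau\text{ and agrees with it on }J_{>i}.\tag{4}$$

For $1\le i\le k+1$, the specification $S_i$ consists of $\top$ and the following initial states:

- for each $j\in J_{\ge i}$, a state that lacks both $x_{j,0}$ and $x_{j,1}$;
- for each $j\notin J_{\ge i}$ and each bit $b$, a state that lacks $x_{j,b}$;
- states $s_l$ and $s_r$ that lack $e$, where $s_l$ has an $l$-transition, and $s_r$ an $r$-transition, to every initial state.

All remaining pairs of a state and an action lead to $\top$.

In any LTS $X$, let $Z$ be the least set that contains each state $p$ meeting the following conditions. The state $p$ can perform at least one of $x_{j,0},x_{j,1}$ for each $j\in J_{\ge i}$, and both for each other $j$. Moreover, either $p$ can perform $e$, or it has an $l$-successor and an $r$-successor in $Z$. By Definition 5, $Z$ is the set of states that simulate a member of $\mathit{Ref}(S_i)$. By the definition of $\hat\tau$, it is also the set of states that simulate $\hat\tau$ for some $J_{\ge i}$-tree $\tau$. So Lemma 3 gives
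$$X\preceq S_i\iff\text{no }J_{\ge i}\text{-tree }\tau\text{ satisfies }\hat\tau\preceq X.\tag{5}$$

Finally, we turn $\mathcal A$ into an LTS $M_{\mathcal A}$. Its states are the transition rules of $\mathcal A$ and a deadlocked state. A rule that reads the bits $(b_j)_{j\in J}$ has $x_{j,b_j}$-transitions to the deadlocked state. A leaf rule also has an $e$-transition to that state. A rule with child states $q_l,q_r$ has $l$-transitions to all rules producing $q_l$, and $r$-transitions to all rules producing $q_r$. The initial states are the deadlocked state and the rules producing accepting states. By induction, a rule simulates $\hat\tau$ exactly when some run on the $J$-tree $\tau$ uses it at the root. Hence $\hat\tau\preceq M_{\mathcal A}$ if and only if $\tau\in L_0$.

**Theorem 4.** *For each $k\ge1$, deciding whether $W_k\preceq S_{k+1}$ is $k$-EXPTIME-complete. Hardness holds for a fixed alphabet and fixed $S_1,\dots,S_{k+1}$, with $M$ as the only input.*

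*Proof.* For membership, apply Lemma 1 $k$ times and check simulation. For hardness, take $M=M_{\mathcal A}$. We claim that a $J_{>i}$-tree $\tau$ satisfies $\hat\tau\preceq W_i$ exactly when $\tau\in L_i$. We have just shown this for $i=0$. For $i\ge1$, the condition $\hat\tau\preceq W_i$ means $W_{i-1}\parallel\hat\tau\preceq S_i$. By (5), this says that no $J_{\ge i}$-tree $\tau'$ has both $\hat\tau'\preceq W_{i-1}$ and $\hat\tau'\preceq\hat\tau$. By (4) and the induction hypothesis, that is the definition of $\tau\in L_i$.

By (5) once more, $W_k\preceq S_{k+1}$ if and only if $L_k=\emptyset$. Lemma 5 completes the proof. ∎

**A Three-State Specification:** When $J=\emptyset$, all the $S_i$ coincide. The resulting specification $S_\circ$ has states $s_l,s_r,\top$ and actions $l,r,e$.

**Theorem 5.** *The following problems are EXPTIME-complete.*

1. *Given $M$, decide whether $(M\Rightarrow S_\circ)\simeq S_\circ$.*
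2. *Given $M$, $S$ and a DTA $D$, decide whether $\mathcal L(D)\subseteq\mathcal T_{max}$. Hardness holds for a fixed $D$ and a one-state $M$.*

*Proof.* Membership follows from Lemma 1 and from the subset construction for tree automata.

For $k=1$, the set $L_1$ is empty exactly when the projection of $\mathcal A$ is universal. So universality of nondeterministic automata over a fixed set of labels is EXPTIME-hard. Labels can be encoded by shapes. Choose distinct unlabeled trees $z_g$, one for each label $g$. Encode a node labeled $g$ by a node with left subtree $z_g$, whose right child is a leaf if the original node is a leaf, and otherwise has the two encoded subtrees as children. This encoding is injective, its image is a fixed regular language, and automata can be transported along it in polynomial time. Taking the union with the complement of the image shows that universality is EXPTIME-hard for $J=\emptyset$.

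For such an $\mathcal A$, the proof of Theorem 4 shows that $(M_{\mathcal A}\Rightarrow S_\circ)\preceq S_\circ$ exactly when $\mathcal A$ is universal. The reverse simulation always holds. This proves the first claim.

For the second, let $D$ accept exactly the trees $\hat\tau$, let $M$ loop on all actions, and let $S=M_{\mathcal A}$. Then $\mathcal T_{max}=\mathcal T(M_{\mathcal A})$, which contains $\mathcal L(D)$ exactly when $\mathcal A$ is universal. ∎

**Corollary 1.** *Write $N=\|M\|$ and $W=(M\Rightarrow S_\circ)$. There is $\varepsilon>0$ such that, for every function $g$, no deterministic algorithm does either of the following for all $M$.*

1. *Output an LTS simulation equivalent to $W$ in time $g(\mathrm{lts}(W))\cdot2^{N^\varepsilon}$.*
2. *Output a DTA representing $W$, with at most $g(\mathrm{dta}(W))\cdot N^\varepsilon$ states, in time $g(\mathrm{dta}(W))\cdot2^{N^\varepsilon}$.*

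*Proof.* By Theorem 5 and the time hierarchy theorem [8], there is $\varepsilon>0$ such that $W\simeq S_\circ$ cannot be decided in time $O(2^{N^{2\varepsilon}})$. On positive instances, $\mathrm{lts}(W)$ and $\mathrm{dta}(W)$ are fixed constants. Run the supposed algorithm with the bounds given by these constants, and answer no if it exceeds them. Otherwise convert its output to an LTS, using Lemma 2 in the second case, and compare it with $S_\circ$. This decides the problem in time $2^{O(N^\varepsilon)}$, a contradiction. ∎

The corollary applies to every deterministic combination of a learner and a teacher, once the teacher's work is counted.

## 6 A Polynomial-Time Teacher

We now show that the target chosen in [3] escapes these bounds. Its teacher first checks whether $\mathcal L(D)\subseteq\mathcal T_{max}$, which is hard in general by Theorem 5. The candidates of $L^T$, however, have a special property.

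**Definition 8 (Idempotent).** *A TA is idempotent if $(q,q,q)\in\otimes$ for every state $q$.*

Replacing $t$ by $t+t$ in any context preserves $\simeq$, and hence membership in $\mathcal T_{max}$. So the minimal DTA for $\mathcal T_{max}$ is idempotent. For the same reason, $t$ and $t+t$ have equal rows in the observation table of $L^T$, so all its candidates are idempotent.

The language $\mathcal T(M)$ also has an idempotent TA. Reverse the transitions of $M$, make every state initial, let $\otimes$ consist of the triples $(p,p,p)$, and accept in the initial states of $M$. Idempotence is preserved by products of TAs and by complementation of DTAs.

**Lemma 6.** *Given an idempotent TA $A$ and an LTS $S$, one can decide in polynomial time whether $\mathcal L(A)\subseteq\mathcal T(S)$. If not, one obtains a counterexample as a directed acyclic graph (DAG) with $O(|A||S|)$ nodes.*

*Proof.* Let $\sigma(t)$ be the set of states of $S$ that simulate $t$. Then $\sigma(\lambda)$ contains every state, $\sigma(t+t')=\sigma(t)\cap\sigma(t')$, and $\sigma(at)$ is the set of $a$-predecessors of $\sigma(t)$. These operations are monotone.

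For each state $q$ of $A$ we maintain a tree $t_q$ that can reach $q$. Initially all $t_q$ are undefined. A *proposal* for $q$ is any of the following trees whose parts are defined:

- $\lambda$, if $q$ is initial;
- $at_{q'}$, if $(q',a,q)\in\delta$;
- $t_{q_1}+t_{q_2}$, if $(q_1,q_2,q)\in\otimes$.

Given a proposal $t$ for $q$, set $t_q:=t$ if $t_q$ is undefined, and set $t_q:=t_q+t$ if $\sigma(t_q)\not\subseteq\sigma(t)$. By idempotence, the new tree can still reach $q$. Repeat until no update applies. Each update of the second kind shrinks $\sigma(t_q)$, so there are at most $|A|(|S|+1)$ updates. Each adds at most two nodes to a shared DAG.

On termination, induction on $t$ and monotonicity show that, whenever $t$ can reach $q$, the tree $t_q$ is defined and $\sigma(t_q)\subseteq\sigma(t)$. So inclusion fails exactly when, for some accepting $q$, the tree $t_q$ is defined and $\sigma(t_q)$ contains no initial state of $S$. That $t_q$ is a counterexample. ∎

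**Theorem 6.** *Given $M$, $S$ and any DTA $D$, one can decide in polynomial time whether $\mathcal L(D)=\mathcal T_{max}$. If $D$ is idempotent, the same holds for $\mathcal L(D)\subseteq\mathcal T_{max}$. The minimal DTA for $\mathcal T_{max}$ can be computed in time polynomial in $\|M\|$, $\|S\|$, $|\Sigma|$ and its number $n$ of states.*

*Proof.* Let $D$ be idempotent. Equality is the conjunction of
$$\mathcal L(D)\cap\mathcal T(M)\subseteq\mathcal T(S),\qquad\overline{\mathcal L(D)}\subseteq\mathcal T(M),\qquad\overline{\mathcal L(D)}\cap\mathcal T(S)=\emptyset.$$
The first condition is equivalent to $\mathcal L(D)\subseteq\mathcal T_{max}$. Lemma 6 decides the first two, and the third is an emptiness test on a product of TAs. A failure of any of them yields a counterexample DAG of polynomial size. To decide equality for an arbitrary $D$, minimize it first, and answer no if the result is not idempotent.

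Now run $L^T$ with this teacher. By [3, Section 3], it proposes at most $n$ candidates, each with at most $n$ states, and its table has polynomially many entries. Its procedure for extracting an experiment follows one branch of a counterexample, with a constant number of membership queries and new nodes at each step. The number of steps is therefore bounded by the size of the counterexample DAG, even if the tree it denotes is exponentially larger. Hence all queries are DAGs of polynomial size. Both the run of a candidate and membership in $\mathcal T_{max}$ are evaluated bottom-up on these DAGs in polynomial time. ∎

The remaining two steps of the teacher in [3] are the inclusion $\mathcal T(E)\subseteq\mathcal L(D)$ and a membership query. Since $D$ is deterministic, these also take polynomial time.

## 7 Conclusion

A weakest assumption for simulation always has a representing DTA of polynomial size. In the worst case, each level of nesting adds one exponential, and tree automata save exactly one. The automaton of [3] can be far from the smallest, but it can be computed in time polynomial in the input and its own size. No deterministic algorithm achieves this for the smallest LTS or for the smallest representing DTA.

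Our bounds on size and on computation concern assumptions that admit every correct environment. A proof for one particular environment may use a much smaller assumption. The automaton of Theorem 1 exploits the syntax of trees, and Proposition 1 shows that some departure from closure under simulation equivalence is necessary. We leave open the optimal DTA size for systems of unbounded out-degree.
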